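\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\Prod}{\mathrm{Prod}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Secrecy Without Stealth on Quantum Wire-Tap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a classical memoryless wire-tap channel, stealth can be added to secrecy at no loss in capacity. This is shown to fail for quantum channels. For every $\ell$, finite-dimensional channels are constructed that have arbitrarily large secrecy capacity but cannot carry one reliable bit with effective secrecy. This holds even if the innocent input has arbitrary classical memory and is entangled within fixed blocks of $\ell$ channel uses. The converse rests on a strong data processing inequality for separable reference states. For channels with classical inputs and memoryless innocent traffic, the effective secrecy capacity can be zero while the secrecy capacity is proportional to the logarithm of the alphabet size. In both settings, the eavesdropper detects all reliable and secret communication of positive rate with vanishing error probabilities.
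\end{abstract}

\section{Introduction}

The secrecy capacity of a discrete memoryless wire-tap channel is known from the work of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}. Hou and Kramer \cite{HK} required in addition that the eavesdropper's observation look like innocent traffic. They called the combined requirement {\em effective secrecy} and proved that it does not reduce the capacity, provided that the i.i.d.\ innocent input may be chosen freely \cite[Theorem 1]{HK}.

For quantum wire-tap channels, Devetak \cite{Devetak} and Cai, Winter and Yeung \cite{CWY} showed that the secrecy capacity is
\begin{align}
C_S=\sup_{j\ge1}\;\frac1j\max\,\left[I(V;Y^j)-I(V;Z^j)\right] \label{CS}
\end{align}
where the classical variable $V$ selects an input state for $j$ channel uses. The supremum over $j$ is needed \cite{ES,TBR}, and the capacity itself is not additive \cite{LWZG,SS,ZW}. A good code may therefore have to correlate its inputs. It does not follow that the eavesdropper must {\em notice} the correlations. The sender might spend some secret bits on masking them, or he might imitate innocent traffic that has correlations of its own.

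We construct channels on which neither strategy works. On these channels every code of every length satisfies
\begin{align}
I(M;Y^n)\le D(\rho_{MZ^n}\|\rho_M\otimes\sigma_{Z^n}) \label{headline}
\end{align}
where $M$ is the message, $Y^n$ and $Z^n$ are the outputs of the receiver and the eavesdropper, and $\sigma_{Z^n}$ is the eavesdropper's state under any admissible innocent input. The right hand side is the effective secrecy measure of \cite{HK}. Making it small thus leaves the {\em legitimate receiver} with nothing better than a guess.

Our main construction has arbitrarily large $C_S$. The admissible innocent inputs are all states with no entanglement between blocks of $\ell$ uses, where $\ell$ is fixed before the channel is chosen. The codewords are unrestricted. A second construction has a classical input alphabet $\set X$, admits all memoryless innocent inputs, and has $C_S\ge\frac1{120}\ln|\set X|$. The theorem of Hou and Kramer hence does not extend to quantum channels, not even up to a constant factor and an additive constant.

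Section~\ref{prelim} describes the model, and Section~\ref{main} gives the two constructions. Section~\ref{hypo} turns the divergence bound into a reliable test for the eavesdropper. Section~\ref{disc} compares the results with earlier work.

\section{Preliminaries}
\label{prelim}

\subsection{Notation}
All systems are finite-dimensional and all logarithms are natural. A system $A$ has dimension $d_A$ and maximally mixed state $\pi=I/d_A$. The map $\Omega(Q)=\Tr(Q)\pi$ is the completely depolarizing channel of the system at hand. We omit identity operators and identity maps on other systems. For instance, if $\Omega$ acts on $A$ and $\rho$ is a state on $BA$, then $\Omega(\rho)=\rho_B\otimes\pi$. The adjoint of a map $\set N$ is $\set N^*$, and $\Omega^*=\Omega$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. An operator on $BA$ is {\em separable} if it is a sum of tensor products of positive semidefinite operators.

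We write $D(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)$, also for unnormalized operators, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The binary entropy function is $h$. We freely use textbook facts \cite{Wilde} such as data processing, joint convexity of $D$, concavity of conditional entropy, Uhlmann's theorem, and the inequalities of Fano, Fannes and Pinsker.

We also need the four-matrix Golden--Thompson inequality of Sutter, Berta and Tomamichel \cite[Corollary 3.3]{SBT}. For Hermitian $X_1,\dots,X_4$ we have
\begin{align}
\Tr e^{X_1+X_2+X_3+X_4}\le\int_{-\infty}^{\infty}\beta_0(t)\Tr\left[e^{X_1}a_t\,e^{X_4}a_t^\dagger\right]dt,
\qquad a_t=e^{\frac{1+it}{2}X_2}e^{\frac{1+it}{2}X_3} \label{GT}
\end{align}
where $\beta_0$ is a fixed probability density. This is the case $p=2$ of the cited result, followed by Jensen's inequality.

\subsection{Wire-Tap Channel}
We borrow the names of the parties from \cite{HK}. Joey has a memoryless quantum channel from $A$ to $YZ$. Chandler receives $Y$ and Ross receives $Z$. If the channel is an isometry, then Ross holds Chandler's entire environment. For an input state $\rho$ on $A^n$, the two output states are denoted by $\rho_{Y^n}$ and $\rho_{Z^n}$.

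The message $M$ is uniform on a set of size $L\ge e^{nR}$. Joey maps the message $m$ to an arbitrary state $\rho^m$ on $A^n$. Chandler applies a measurement $\{\Lambda_m\}$ and errs with average probability $P_e$. There is no shared key. The secrecy capacity $C_S$ is the supremum of the rates for which $P_e\to0$ and $I(M;Z^n)\to0$ are possible. It is given by (\ref{CS}).

A {\em cover} is a state $\sigma$ on $A^n$ that Joey would send if he had no message. We consider two classes of covers.
\begin{itemize}
\item $\Prod$ consists of the states $\sigma_1\otimes\dots\otimes\sigma_n$. It contains the i.i.d.\ covers of \cite{HK}.
\item $\Sep_\ell$ is defined by cutting the $n$ uses into consecutive blocks of length $\ell$, of which the last may be shorter. It consists of all mixtures of states that are products across the blocks.
\end{itemize}
A cover in $\Sep_\ell$ need not be stationary, and its classical correlations are unrestricted. Effective secrecy is measured by
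\begin{align}
D(\rho_{MZ^n}\|\rho_M\otimes\sigma_{Z^n})=\frac1L\sum_m D(\rho^m_{Z^n}\|\sigma_{Z^n})
=I(M;Z^n)+D(\rho_{Z^n}\|\sigma_{Z^n}) \label{measure}
\end{align}
where $\rho$ is the average codeword. The {\em effective secrecy capacity} $C_E(\set S)$ for a class $\set S$ is the supremum of the rates for which some codes and some covers in $\set S$ make both $P_e$ and (\ref{measure}) tend to zero. Joey may thus choose the cover to suit the code.

We say that a channel {\em exposes} $\set S$ if
\begin{align}
D(\rho_{Y^n}\|\sigma_{Y^n})\le D(\rho_{Z^n}\|\sigma_{Z^n}) \label{expose}
\end{align}
for all $n$, all input states $\rho$ and all covers $\sigma\in\set S$. Since $I(M;Y^n)\le\frac1L\sum_mD(\rho^m_{Y^n}\|\sigma_{Y^n})$, such a channel satisfies (\ref{headline}). If (\ref{measure}) is at most $\xi$, then Pinsker's inequality gives
\begin{align}
1-P_e\le\frac1L+\sqrt{\xi/2}. \label{guess}
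\end{align}
Hence $C_E(\set S)=0$, and even $L=2$ is impossible.

\begin{remark}
Nothing changes if Ross expects a product state that is not a channel output. Among all product states on $Z^n$, the product of the marginals of $\rho_{Z^n}$ minimizes (\ref{measure}), and this state is the output of a cover in $\Prod$.
\end{remark}

\section{Main Result and Proof}
\label{main}

\begin{theorem}
\label{thm1}
For every integer $\ell\ge1$ and every $C>0$ there is a finite-dimensional isometric wire-tap channel that has $C_S\ge C$ and exposes $\Sep_\ell$. In particular, (\ref{headline}) and (\ref{guess}) hold for all codes and all covers in $\Sep_\ell$, and
\begin{align}
C_E(\Sep_\ell)=0.
\end{align}
\end{theorem}

\subsection{Achievability}
\label{ach}
The channel combines the shields of \cite{HHHO}, the erasure helper of \cite{SY}, and the switch and repeated shields of \cite{Cubitt}. Put
\begin{align}
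c=4^{-\ell},\qquad \gamma=\frac{c}{2\ell},\qquad r=\frac2\gamma=\ell\,4^{\ell+1}. \label{params}
\end{align}
There are two further integer parameters. We choose $k$ in this subsection and $d\ge4$ in the next.

{\em Cells:} A {\em shield} is a $d$-dimensional system. For $a\in\{0,1\}$ consider the Werner--Holevo channels \cite{WH}
\begin{align}
\set W_a(Q)=\frac{\Tr(Q)I+(-1)^aQ^{\mathsf T}}{d+(-1)^a}.
\end{align}
Applied to one half of the standard maximally entangled state $\Phi$, they produce the normalized projectors onto the symmetric ($a=0$) and antisymmetric ($a=1$) subspaces. Let $P_{ab}|v\rangle=(-1)^{bv}|v\oplus a\rangle$ be the qubit Pauli operators, and let $\set P_{ab}$ be conjugation by $P_{ab}$. A {\em cell} consists of one qubit and $r+1$ shields, and its channel is
\begin{align}
\set C=\frac14\sum_{a,b}\set P_{ab}\otimes\set W_a^{\otimes r}\otimes\set W_b .
\end{align}
If $U_0$ and $U_1$ are isometric extensions of $\set W_0$ and $\set W_1$ with a common environment, then
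\begin{align}
U_{\set C}=\frac12\sum_{a,b}P_{ab}\otimes U_a^{\otimes r}\otimes U_b\otimes|ab\rangle \label{dilation}
\end{align}
is an isometric extension of $\set C$. The register $|ab\rangle$ belongs to the environment.

{\em Channel:} The wire-tap channel is the direct sum of two isometries, called {\em modes}. The modes have orthogonal output spaces at both receivers. Each marginal channel therefore measures the mode and reveals it.
\begin{itemize}
\item In mode 1 the input is $k$ cells. With amplitude $\sqrt3/2$ the channel applies $U_{\set C}^{\otimes k}$. With amplitude $1/2$ it hands the input to Ross and gives Chandler the state $\pi$, which is purified by Ross. These two branches occupy orthogonal subspaces at Ross. Chandler's channel is $\frac34\set C^{\otimes k}+\frac14\Omega$.
\item In mode 2 the input is $k$ shields. This mode is an erasure channel: the input reaches Chandler with probability $\gamma$ and Ross otherwise, and the other party gets an erasure flag.
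\end{itemize}

{\em Encoding:} Let $V$ be uniform on $\{0,1\}^k$. Joey uses mode 1 once and mode 2 $r$ times. He sets the qubit of cell $i$ to $|V_i\rangle$ and its last shield to $\pi$. For $j=1,\dots,r$ he prepares $\Phi$ on shield $j$ of cell $i$ and shield $i$ of the $j$-th mode-2 input.

{\em Chandler:} With probability at least $\frac34(1-e^{-2})>\frac12$, the channel $\set C^{\otimes k}$ is applied and some mode-2 input arrives. Chandler then learns $a$ in every cell by testing whether the corresponding pair of shields is symmetric. He measures the qubit and removes $a$. Fano's inequality gives
\begin{align}
I(V;Y^{r+1})\ge(k/2-1)\ln2. \label{bob}
\end{align}

{\em Ross:} Give Ross all mode-2 inputs, which can only help him. Consider one cell in the first branch. By (\ref{dilation}), the $(ab,a'b')$ block of his state depends on the bit $v$ only through the factor $\langle v|P_{a'b'}^\dagger P_{ab}|v\rangle$. This factor is $0$ if $a\ne a'$ and $1$ if $ab=a'b'$. The block also has the tensor factor $\Tr_Y(U_b\pi U_{b'}^\dagger)$, which is $0$ if $b\ne b'$. To see this, purify $\pi$ to $\Phi$ with a system $W$, and note that $U_0|\Phi\rangle$ and $U_1|\Phi\rangle$ are supported on orthogonal subspaces of $WY$. Ross's state in the first branch is therefore independent of $V$.

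Measuring the branch raises the entropy of any state by an amount between $0$ and $\ln2$. It thus lowers Ross's information by at most $\ln2$, and we have
\begin{align}
I(V;Z^{r+1})\le(k/4+1)\ln2. \label{eve}
\end{align}
Combining (\ref{CS}), (\ref{bob}) and (\ref{eve}), we obtain for every $d$
\begin{align}
C_S\ge\frac{k-8}{4(r+1)}\ln2. \label{rate}
\end{align}
We fix $k$ so that the right hand side is at least $C$.

\subsection{Converse}
\label{conv}
Call a channel $\set N$ from $A$ to $A$ {\em $(K,\epsilon)$-hiding} if $\set N(\pi)=\pi$, the map $K\Omega-\set N$ is completely positive, and
\begin{align}
\|\set N^*(Q)-\Omega(Q)\|^2\le\epsilon\Tr(\pi Q^\dagger Q)\quad\text{for all operators $Q$ on $A$.} \label{hiding}
\end{align}
The next lemma is the main step. Its constants depend on neither $d_A$ nor $d_B$, and the state $\rho$ may be entangled.

\begin{lemma}
\label{sdpi}
For all $K\ge1$, $0<c\le\frac12$ and $0<\eta<1$ there is an $\epsilon>0$ with the following property. Let $\set N$ be a $(K,\epsilon)$-hiding channel on $A$. Let $\rho$ and $\sigma$ be states on $BA$ such that $\sigma$ is separable, $\rho\ge c\,\Omega(\rho)$ and $\sigma\ge c\,\Omega(\sigma)$. Then we have
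\begin{align}
D(\set N(\rho)\|\set N(\sigma))\le(1-\eta)D(\rho_B\|\sigma_B)+\eta D(\rho\|\sigma). \label{sdpieq}
\end{align}
\end{lemma}

The idea is to prove a variance bound for separable operators that implies (\ref{sdpieq}) infinitesimally. The state $\rho$ may violate this bound. We restore the bound by adding a product operator whose trace is a small multiple of $D(\rho\|\sigma)-D(\rho_B\|\sigma_B)$.

\begin{IEEEproof}
Choose
\begin{align}
\theta=\frac{c\eta}{2},\qquad\lambda=\frac{8\ln(K/c)}{\theta\eta}\ge1,\qquad\epsilon=\frac\theta2e^{-\lambda K}. \label{choice}
\end{align}
We may assume that $\rho$ and $\sigma$ are positive definite. Indeed, mixing a fraction $t$ of the maximally mixed state of $BA$ into both preserves the hypotheses. As $t\to0$, the three divergences converge to their original values by convexity and lower semicontinuity.

For $\tau\ge0$ define
\begin{align}
f(\tau)=D(\tau\|\sigma)-D(\tau_B\|\sigma_B),\qquad
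f_{\set N}(\tau)=D(\set N(\tau)\|\set N(\sigma))-D(\tau_B\|\sigma_B).
\end{align}
Each function is a linear term minus a conditional entropy, so it is convex and positively homogeneous. Both are non-negative by data processing. We must show that $f_{\set N}(\rho)\le\eta f(\rho)$.

{\em Step 1 (a variance bound):} For an operator $Q$ on $BA$ write
\begin{align}
\bar Q=\Omega(Q),\qquad Q_0=Q-\bar Q,\qquad\wt Q=\set N^*(Q)-\bar Q=\set N^*(Q_0).
\end{align}
Note that $\bar Q$ acts only on $B$. The Schwarz inequality for unital completely positive maps and the complete positivity of $K\Omega-\set N^*$ give
\begin{align}
\wt Q^\dagger\wt Q\le\set N^*(Q_0^\dagger Q_0)\le K\Omega(Q_0^\dagger Q_0)
=K\left[\Omega(Q^\dagger Q)-\bar Q^\dagger\bar Q\right]\le K\Omega(Q^\dagger Q). \label{schwarz}
\end{align}
Call $\tau\ge0$ {\em $\theta$-tame} if
\begin{align}
\Tr\left[\tau\,\wt Q^\dagger\wt Q\right]\le\theta\Tr\left[\tau\,\Omega(Q^\dagger Q)\right]\quad\text{for all }Q. \label{tame}
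\end{align}
This condition is linear in $\tau$. Every separable operator is $\epsilon$-tame. To see this, take a product unit vector $|b\rangle|a\rangle$ and an orthonormal basis $\{|i\rangle\}$ of $B$. Applying (\ref{hiding}) to the operators $Q_{ib}=\langle i|Q|b\rangle$ on $A$, we have
\begin{align}
\left\|\wt Q|b\rangle|a\rangle\right\|^2\le\sum_i\|\set N^*(Q_{ib})-\Omega(Q_{ib})\|^2
\le\epsilon\sum_i\Tr(\pi Q_{ib}^\dagger Q_{ib})=\epsilon\,\langle b,a|\Omega(Q^\dagger Q)|b,a\rangle.
\end{align}

{\em Step 2 (violations cost divergence):} Let $(O,G)$ be a non-negative linear combination of pairs $(\wt Q^\dagger\wt Q,\Omega(Q^\dagger Q))$. Suppose first that $\|G\|=1$, so that $0\le O\le KI$ by (\ref{schwarz}). Define
\begin{align}
\hat\rho=\int\beta_0(t)\,a_t\sigma a_t^\dagger\,dt,\qquad a_t=\rho_B^{(1+it)/2}\sigma_B^{-(1+it)/2}.
\end{align}
Since $a_t$ acts only on $B$, the state $\hat\rho$ is separable and $\hat\rho_B=\rho_B$. We have
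\begin{align}
\lambda\Tr(\rho O)-f(\rho)
&\overset{(a)}{\le}\ln\Tr\exp\left(\lambda O+\ln\rho_B-\ln\sigma_B+\ln\sigma\right)\notag\\
&\overset{(b)}{\le}\ln\Tr\left(\hat\rho\,e^{\lambda O}\right)
\overset{(c)}{\le}\frac{e^{\lambda K}}{K}\Tr(\hat\rho\,O)
\overset{(d)}{\le}\frac{\theta}{2K}\Tr(\rho G)
\end{align}
where
\begin{enumerate}[(a)]
\item is the Gibbs inequality $\Tr\rho(X-\ln\rho)\le\ln\Tr e^X$;
\item follows from (\ref{GT});
\item uses $e^{\lambda O}\le I+e^{\lambda K}O/K$ and $\ln(1+x)\le x$;
\item uses (\ref{choice}), the $\epsilon$-tameness of $\hat\rho$, and the fact that $G$ acts only on $B$.
\end{enumerate}
Dividing by $\lambda$ and rescaling, we obtain for all such pairs
\begin{align}
\Tr(\rho O)-\theta\Tr(\rho G)\le\frac{f(\rho)}{\lambda}\|G\|=\max_\omega\frac{f(\rho)}{\lambda}\Tr\left[(\omega\otimes\pi)G\right] \label{violation}
\end{align}
where $\omega$ ranges over the states on $B$.

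{\em Step 3 (restoring the bound):} The convex hull of the pairs generated by $\|Q\|_2=1$ is compact, and the expressions in (\ref{violation}) are affine in $(O,G)$ and in $\omega$. By the minimax theorem, a single $\omega$ satisfies the inequality for all pairs in this hull, and hence for all pairs. Put
\begin{align}
T=\frac{2f(\rho)}{\lambda\theta},\qquad\nu=T\,\omega\otimes\pi,\qquad\rho'=\rho+\nu.
\end{align}
Then $\Tr(\rho O)\le\theta\Tr(\rho G)+\frac\theta2\Tr(\nu G)$. We also have $\Tr(\nu O)\le\frac\theta2\Tr(\nu G)$ because $\nu$ is separable and $\epsilon\le\theta/2$. Adding the two bounds shows that $\rho'$ is $\theta$-tame.

{\em Step 4 (contraction along a tame segment):} Let $\Delta=\rho'-\sigma$ and $\tau_t=\sigma+t\Delta$ for $0\le t\le1$. Each $\tau=\tau_t$ is positive definite and $\theta$-tame. It satisfies $\tau\ge c\,\Omega(\tau)$, and therefore $\set N(\tau)\ge c\,\Omega(\tau)$. For $0\le s\le1$ define
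\begin{align}
q_{s,\tau}(Q)&=s\Tr(\tau QQ^\dagger)+(1-s)\Tr(\tau Q^\dagger Q),\\
g_{s,\tau}(\Delta)&=\max_Q\left[2\operatorname{Re}\Tr(\Delta Q)-q_{s,\tau}(Q)\right]
=\sum_{i,j}\frac{|\Delta_{ij}|^2}{sp_i+(1-s)p_j} \label{variational}
\end{align}
where the $p_i$ are the eigenvalues of $\tau$ and the $\Delta_{ij}$ are taken in its eigenbasis. The second derivative of $\Tr\tau_t\ln\tau_t$ is $\sum_{i,j}|\Delta_{ij}|^2(\ln p_i-\ln p_j)/(p_i-p_j)$, which is the integral of (\ref{variational}) over $s$. Taylor's formula thus gives
\begin{align}
D(\rho'\|\sigma)-\Tr\Delta=\int_0^1\!\!\int_0^1(1-t)\,g_{s,\tau_t}(\Delta)\,ds\,dt. \label{taylor}
\end{align}
The same formula holds after applying $\set N$ or $\Tr_A$ to all operators.

Put $\eta_0=\theta/c=\eta/2$. Applying (\ref{tame}) to $Q_0$, we have
\begin{align}
\Tr\left[\set N(\tau)Q_0^\dagger Q_0\right]\ge c\Tr\left[\tau\,\Omega(Q_0^\dagger Q_0)\right]\ge\frac1{\eta_0}\Tr\left[\tau\,\wt Q^\dagger\wt Q\right].
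\end{align}
The map $\set N^*$ commutes with multiplication by operators on $B$. Expanding $Q=\bar Q+Q_0$, we therefore find
\begin{align}
\Tr\left[\set N(\tau)Q^\dagger Q\right]\ge\Tr\left[\tau\left(\bar Q^\dagger\bar Q+\bar Q^\dagger\wt Q+\wt Q^\dagger\bar Q+\wt Q^\dagger\wt Q/\eta_0\right)\right].
\end{align}
Together with the same bound for $Q^\dagger$, this gives
\begin{align}
q_{s,\set N(\tau)}(Q)\ge(1-\eta_0)\,q_{s,\tau}(\bar Q)+\eta_0\,q_{s,\tau}(\bar Q+\wt Q/\eta_0).
\end{align}
The linear term in (\ref{variational}) splits in the same way:
\begin{align}
\Tr\left[\set N(\Delta)Q\right]=(1-\eta_0)\Tr(\Delta\bar Q)+\eta_0\Tr\left[\Delta(\bar Q+\wt Q/\eta_0)\right].
\end{align}
Since $\bar Q$ acts only on $B$, maximizing over $Q$ yields
\begin{align}
g_{s,\set N(\tau)}(\set N(\Delta))\le(1-\eta_0)\,g_{s,\tau_B}(\Delta_B)+\eta_0\,g_{s,\tau}(\Delta).
\end{align}
We integrate as in (\ref{taylor}). The trace terms cancel and we obtain
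\begin{align}
f_{\set N}(\rho')\le\eta_0f(\rho'). \label{contracted}
\end{align}

{\em Step 5 (removing $\nu$):} We use the operator monotonicity of the logarithm twice. First, convexity, homogeneity and $\sigma\ge c\,\Omega(\sigma)$ give
\begin{align}
f(\rho')\le f(\rho)+f(\nu)=f(\rho)+\Tr\nu\left[\ln\Omega(\sigma)-\ln\sigma\right]\le f(\rho)+T\ln(1/c). \label{up}
\end{align}
Second, $f_{\set N}$ lies above its tangent at $\rho$. Using $\set N(\nu)=\nu$, $\set N(\rho)\ge c\,\Omega(\rho)$ and $\set N(\sigma)\le K\Omega(\sigma)$, we have
\begin{align}
f_{\set N}(\rho')&\ge f_{\set N}(\rho)+\Tr\nu\left[\ln\set N(\rho)-\ln\rho_B-\ln\set N(\sigma)+\ln\sigma_B\right]\notag\\
&\ge f_{\set N}(\rho)-T\ln(K/c). \label{down}
\end{align}
Combining (\ref{choice}) and (\ref{contracted})--(\ref{down}), we conclude that
\begin{align}
f_{\set N}(\rho)\le\frac\eta2f(\rho)+2T\ln(K/c)=\eta f(\rho).
\end{align}
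\end{IEEEproof}

We next check that large shields make the cell channel hiding.

\begin{lemma}
\label{cells}
For $u\ge1$ and $d\ge4$, the channel $\set C^{\otimes u}$ is $(K,\,2^{u+2}K/d)$-hiding with $K=4^{(r+1)u}$.
\end{lemma}

\begin{IEEEproof}
The maps $\set W_a$ and $\set P_{ab}$ are unital and self-adjoint. We have $\set W_a(\Phi)\le\frac{2}{d(d-1)}I\le4\,\Omega(\Phi)$, so $4\Omega-\set W_a$ is completely positive. The average of the $\set P_{ab}$ is $\Omega$. Hence $4^{r+1}\Omega-\set C$ is completely positive, and so is $K\Omega-\set C^{\otimes u}$.

To prove (\ref{hiding}), write $\set W_a=\Omega+\Gamma_a$, where
\begin{align}
\Gamma_a(Q)=\frac{(-1)^a}{d+(-1)^a}\left(Q-\Omega(Q)\right)^{\mathsf T},\qquad\|\Gamma_a(Q)\|_2\le\frac{\|Q\|_2}{d-1}.
\end{align}
Expand all $(r+1)u$ shield maps in this way. The terms without any $\Gamma$ average to $\Omega$. Thus $\set C^{\otimes u}-\Omega$ is an average of sums of fewer than $\sqrt K$ maps. Each map is a Pauli conjugation on the $u$ qubits, a $\Gamma$ on each of $j\ge1$ shields, and $\Omega$ on the other shields.

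The factors $\Omega$ turn $Q$ into $Q'\otimes I$, where $\|Q'\|_2^2\le2^ud^j\Tr(\pi Q^\dagger Q)$. We bound the operator norm of the image of $Q'$ by its Hilbert--Schmidt norm. The image of $Q$ under one such map hence has squared operator norm at most
\begin{align}
2^u\left(\frac{d}{(d-1)^2}\right)^j\Tr(\pi Q^\dagger Q)\le\frac{2^{u+2}}{d}\Tr(\pi Q^\dagger Q).
\end{align}
The triangle inequality completes the proof.
\end{IEEEproof}

We can now fix $d$. Take $\epsilon$ from Lemma~\ref{sdpi} for $K=4^{(r+1)k\ell}$, $c=4^{-\ell}$ and $\eta=c/2$, and let $d\ge2^{k\ell+2}K/\epsilon$. Then $\set C^{\otimes kj}$ is $(K,\epsilon)$-hiding for $1\le j\le\ell$.

{\em One block:} Let $\rho$ and $\sigma$ be states of an arbitrary system $B$ and of the inputs of at most $\ell$ channel uses. Suppose that $\sigma$ is separable between $B$ and these inputs. Writing $\mathbf Y$ and $\mathbf Z$ for the outputs of the block, we claim that
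\begin{align}
D(\rho_{B\mathbf Y}\|\sigma_{B\mathbf Y})\le D(\rho_{B\mathbf Z}\|\sigma_{B\mathbf Z}). \label{block}
\end{align}
Both receivers learn the sequence of modes. Each side of (\ref{block}) is therefore the divergence between the two distributions of this sequence plus an average of conditional divergences. Conditioning on the modes keeps $\sigma$ separable, so we may assume that the modes are fixed.

Put $D_0=D(\rho_B\|\sigma_B)$ and $D_1=D(\rho\|\sigma)$, so that $D_0\le D_1$. Each use independently hands its input to Ross with probability at least $1/4$, and he can tell when this happens. He can thus simulate a channel that delivers the whole block with probability $c$ and erases it otherwise. Data processing gives
\begin{align}
D(\rho_{B\mathbf Z}\|\sigma_{B\mathbf Z})\ge(1-c)D_0+cD_1. \label{ross}
\end{align}
In particular, we may assume that $D_1<\infty$.

Chandler's divergence is an average over the erasure patterns of mode 2. With probability at most $\ell\gamma$ some mode-2 input reaches him, and we then bound the divergence by $D_1$. Otherwise he has only the outputs of the $j\le\ell$ uses in mode 1. If $j=0$, then the divergence is $D_0$. If $j\ge1$, then these outputs arise by applying first $(\frac34\id+\frac14\Omega)^{\otimes j}$ and then $\set C^{\otimes kj}$. The first map keeps $\sigma$ separable and depolarizes all $j$ inputs with probability $4^{-j}\ge c$. The resulting states therefore satisfy the hypotheses of Lemma~\ref{sdpi}, and the divergence is at most $(1-\eta)D_0+\eta D_1$. Altogether we have
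\begin{align}
D(\rho_{B\mathbf Y}\|\sigma_{B\mathbf Y})\le D_0+(\ell\gamma+\eta)(D_1-D_0)=(1-c)D_0+cD_1.
\end{align}
Comparing with (\ref{ross}) proves (\ref{block}).

{\em All blocks:} Let $\rho$ be any state on $A^n$ and let $\sigma\in\Sep_\ell$. Starting from $D(\rho_{Y^n}\|\sigma_{Y^n})$, replace Chandler's channel by Ross's channel one block at a time. At each step, let $B$ consist of the outputs of all other blocks. Channels acting on the other blocks cannot entangle them with the current block, so (\ref{block}) applies and the divergence does not decrease. The last step gives $D(\rho_{Z^n}\|\sigma_{Z^n})$. This proves (\ref{expose}) and Theorem~\ref{thm1}.

\subsection{Channels with Classical Inputs}
Suppose now that Joey chooses letters from a finite alphabet $\set X$, as in \cite{HK}, and only the outputs are quantum. We view such a channel as one that first measures its input. For memoryless covers, the gap between the two capacities can be of the largest possible order.

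\begin{theorem}
\label{thm2}
For every $k\ge1$ there is a wire-tap channel with a classical input alphabet of size $|\set X|=3^k+6^k$ that exposes $\Prod$ and has
\begin{align}
C_E(\Prod)=0,\qquad C_S\ge\frac k9\ln\frac{32}{27}>\frac1{120}\ln|\set X|.
\end{align}
\end{theorem}

\begin{IEEEproof}
There are again two modes, and both receivers learn the mode. In mode 1 the input is $k$ symbols of $\mathbb Z_3$, which are transmitted independently. Chandler receives one of the two symbols that were {\em not} sent, each with probability $1/2$. Ross receives the correct symbol with probability $1/2$ and an erasure otherwise. In mode 2 the input is $k$ pairs $(v,x)\in\{\pm1\}\times\mathbb Z_3$. For each pair, both receivers get a copy of the state
\begin{align}
|\psi_{v,x}\rangle=\tfrac13\left(v|0\rangle+2\zeta^x|1\rangle+2\zeta^{2x}|2\rangle\right)
\end{align}
where $\zeta$ is a primitive cube root of unity.

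{\em Achievability:} Let $V$ and $X$ be independent and uniform. Joey sends $X$ in mode 1 and $(V,X)$ in mode 2. For fixed $v$, two distinct states $\psi_{v,x}$ have inner product $-1/3$, so their average has eigenvalues $(\frac13,\frac23)$. Averaging also over $v$ gives the eigenvalues $(\frac19,\frac29,\frac23)$. Chandler's information about $V$ is the difference of the two entropies, namely $\frac13h(\frac13)$.

The average of $\psi_{v,x}$ over all three $x$ does not depend on $v$, so Ross learns nothing when $X$ is erased. For fixed $x$, the average over $v$ has eigenvalues $(\frac19,\frac89)$. His information is thus $\frac12h(\frac19)$, and we compute
\begin{align}
\tfrac13h(\tfrac13)-\tfrac12h(\tfrac19)=\tfrac29\ln\tfrac{32}{27}.
\end{align}
Two channel uses carry $k$ independent copies of this scheme. The bounds on $C_S$ follow from (\ref{CS}) and $|\set X|\le9^k$.

{\em Converse:} We first show that one channel use satisfies
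\begin{align}
I(B;Y)\le I(B;Z) \label{fq}
\end{align}
for every quantum system $B$ that is correlated with the input. Consider a single symbol $X$ in mode 1. Let $\tau_x=p_x\rho_{B|x}$, where $p_x=\Pr[X=x]$, and define
\begin{align}
J(\tau,\tau')=\min_\omega\left[D(\tau\|\Tr(\tau)\,\omega)+D(\tau'\|\Tr(\tau')\,\omega)\right]
\end{align}
where $\omega$ ranges over states. This is $\Tr(\tau+\tau')$ times the Holevo information of the corresponding two-state ensemble.

Let $\omega_0$ and $\omega_1$ attain $J(\tau_0,\tau_2)$ and $J(\tau_1,\tau_2)$. We may assume that $p_0+p_1>0$, and we put $\omega=(p_0\omega_0+p_1\omega_1)/(p_0+p_1)$. Convexity and non-negativity of the divergence give
\begin{align}
D(\tau_0+\tau_1\|(p_0+p_1)\omega)&\le D(\tau_0\|p_0\omega_0)+D(\tau_1\|p_1\omega_1),\\
D(\tau_2\|p_2\omega)&\le D(\tau_2\|p_2\omega_0)+D(\tau_2\|p_2\omega_1).
\end{align}
Adding these bounds and using the chain rule, we have
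\begin{align}
I(B;X)&=J(\tau_0,\tau_1)+J(\tau_0+\tau_1,\tau_2)\notag\\
&\le J(\tau_0,\tau_1)+J(\tau_0,\tau_2)+J(\tau_1,\tau_2)=2I(B;X|Y).
\end{align}
Hence $I(B;Y)=I(B;X)-I(B;X|Y)\le\frac12I(B;X)=I(B;Z)$.

For the $k$ symbols of one use in mode 1, the telescoping identity gives
\begin{align}
I(B;Y^k)-I(B;Z^k)=\sum_{i=1}^k\left[I(B;Y_i|Y^{i-1}Z_{i+1}^k)-I(B;Z_i|Y^{i-1}Z_{i+1}^k)\right].
\end{align}
The conditioning is classical, so every term is non-positive. In mode 2 the two marginal channels are equal. Conditioning on the mode now proves (\ref{fq}).

Next, let $B$ be a classical bit that selects the inputs $\rho$ and $\sigma$ with probabilities $t$ and $1-t$. Then (\ref{fq}) gives
\begin{align}
tD(\rho_Y\|t\rho_Y+(1-t)\sigma_Y)\le I(B;Y)\le I(B;Z)\le tD(\rho_Z\|\sigma_Z).
\end{align}
Dividing by $t$ and letting $t\to0$, we find $D(\rho_Y\|\sigma_Y)\le D(\rho_Z\|\sigma_Z)$. For a general system $B$ we have
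\begin{align}
D(\rho_{BY}\|\sigma_B\otimes\sigma_Y)=D(\rho_B\|\sigma_B)+I(B;Y)+D(\rho_Y\|\sigma_Y)
\end{align}
and likewise for $Z$. Thus (\ref{block}) holds for one use whenever $\sigma$ is a product between $B$ and the input. Replacing the channels one use at a time proves (\ref{expose}) for $\Prod$.
\end{IEEEproof}

\subsection{Choice of Covers}
Neither theorem holds without a restriction on the covers. If the average codeword of a code lies in $\set S$, then it can serve as the cover, and (\ref{measure}) reduces to $I(M;Z^n)$. This has two consequences.

\begin{example}
The channel in Theorem~\ref{thm1} must depend on $\ell$. The codes of \cite{Devetak,CWY} that achieve the $\ell$-th term of (\ref{CS}) have codewords in $\Sep_\ell$. Every fixed channel therefore satisfies $\sup_\ell C_E(\Sep_\ell)=C_S$.
\end{example}

\begin{example}
One cannot replace $\Prod$ by $\Sep_1$ in Theorem~\ref{thm2}. Every distribution on $\set X^n$ lies in $\Sep_1$, so $C_E(\Sep_1)=C_S$ for all channels with classical inputs.
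\end{example}

\section{Hypothesis Testing}
\label{hypo}
A large divergence does not by itself give Ross a reliable test. We show that he has one on the channels above. Ross knows the code but not the message, and he decides between
\begin{align}
H_0:\ \sigma_{Z^n},\qquad H_1:\ \rho_{Z^n}.
\end{align}
Let $\alpha$ and $\beta$ be his probabilities of false alarm and missed detection. Effective secrecy forces $\alpha+\beta\to1$, as in \cite[Lemma 1]{HK}. Here we obtain the opposite extreme. The proof is a quantum blowing-up argument (see \cite{BeT}).

\begin{theorem}
\label{thm3}
Suppose that a channel exposes $\set S$, where $\set S$ is $\Prod$ or $\Sep_\ell$. Consider codes of a fixed rate $R>0$ with $P_e\to0$ and $I(M;Z^n)\to0$. Then we have
\begin{align}
\max_{\sigma\in\set S}\;\min_{\text{tests}}\;(\alpha+\beta)\to0. \label{detect}
\end{align}
For $\set S=\Sep_\ell$ there is one test for each $n$ that achieves $\alpha+\beta\to0$ uniformly over the covers.
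\end{theorem}

\begin{IEEEproof}
The last claim follows from (\ref{detect}) and the minimax theorem, since $\Sep_\ell$ is convex and compact. The best test has $\alpha+\beta=1-\frac12\|\rho_{Z^n}-\sigma_{Z^n}\|_1\le F(\rho_{Z^n},\sigma_{Z^n})$. Suppose therefore that $F(\rho_{Z^n},\sigma_{Z^n})\ge3\kappa>0$ for some covers and infinitely many $n$. We construct an input that violates (\ref{expose}).

{\em A noisy cover:} Restrict $Y$ and $Z$ to the supports of the two outputs for the input $\pi$. These outputs are then at least $\mu I$ for some $\mu>0$. Fix $\delta>0$ with $-\ln(1-\delta)<R$ and put
\begin{align}
\sigma'=\left((1-\delta)\,\id+\delta\,\Omega\right)^{\otimes n}(\sigma).
\end{align}
Then $\sigma'\in\set S$, and both $\sigma'_{Y^n}$ and $\sigma'_{Z^n}$ are at least $(\delta\mu)^nI$.

{\em Purifications:} Let $U:A\to YZE$ be an isometric extension of the channel, and let $\Pi=UU^\dagger$. We use Pinsker's inequality, Markov's inequality and the bound $|F(\tau,\omega)-F(\tau',\omega)|\le\|\tau-\tau'\|_1^{1/2}$. For large $n$, they show that at least $L/2$ messages have error probability at most $\kappa^2$ and satisfy $F(\rho^m_{Z^n},\sigma_{Z^n})\ge2\kappa$. Call these messages {\em good}.

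For a good $m$, purify $\rho^m$ with a sufficiently large system $W$ and apply $U^{\otimes n}$. This gives a unit vector $\psi_m$ on $WY^nZ^nE^n$. By Uhlmann's theorem, $\sigma_{Z^n}$ has a purification $\phi_m$ on the same space with $|\langle\psi_m,\phi_m\rangle|\ge2\kappa$. Put
\begin{align}
\chi_m=\Pi^{\otimes n}\Lambda_m\phi_m.
\end{align}
Since $\Pi^{\otimes n}\psi_m=\psi_m$ and $\|(I-\Lambda_m)\psi_m\|\le\kappa$, we have $\|\chi_m\|\ge|\langle\psi_m,\Lambda_m\phi_m\rangle|\ge\kappa$. The normalized vector $\chi_m$ lies in the range of $U^{\otimes n}$, so its marginals are the channel outputs for some input state.

{\em A local approximation:} Let $w=\lceil n^{2/3}\rceil$, let $T_w$ be the Chebyshev polynomial of degree $w$, and define
\begin{align}
p(x)=T_w\left(\frac{n+1-2x}{n-1}\right)\Big/\,T_w\left(\frac{n+1}{n-1}\right),\qquad
P=p\left(\sum_{i=1}^n(I-\Pi_i)\right).
\end{align}
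We have $p(0)=1$. We also have $|p|\le n^{-1/3}$ on $[1,n]$, because $T_w(1+x)\ge1+w^2x$ for $x\ge0$. Hence $\|P\|\le1$ and $\|P-\Pi^{\otimes n}\|\le n^{-1/3}$.

Expand $P=\sum_{j=1}^Nc_jO_j$ in tensor products of generalized Pauli unitaries on the systems $Y_i$, $Z_i$ and $E_i$. Then $|c_j|\le1$, each $O_j$ acts on at most $w$ channel uses, and
\begin{align}
N\le\binom nw(d_Yd_Zd_E)^{2w}=e^{o(n)}.
\end{align}
Let $O_{j,Y}$ and $O_{j,Z}$ be the factors of $O_j$ on $Y^n$ and $Z^n$. The vector $\wt\chi_m=P\Lambda_m\phi_m$ is within $n^{-1/3}$ of $\chi_m$, so its norm is at least $\kappa/2$ for large $n$. Let $\tau^m$ be the corresponding normalized state.

{\em Ross's divergence:} The $Z^n$-marginal of $\Lambda_m\phi_m$ is at most $\sigma_{Z^n}$. The Cauchy--Schwarz inequality thus gives
\begin{align}
\tau^m_{Z^n}\le\frac{4N}{\kappa^2}\sum_jO_{j,Z}\,\sigma_{Z^n}O_{j,Z}^\dagger.
\end{align}
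If $O_j$ acts within a set $\set J$ of $w$ uses, then
\begin{align}
O_{j,Z}\,\sigma_{Z^n}O_{j,Z}^\dagger
\overset{(a)}{\le}d_Z^w\,I_{\set J}\otimes\Tr_{\set J}\sigma_{Z^n}
\overset{(b)}{\le}\left(\frac{d_Z}{\delta\mu}\right)^w(1-\delta)^{-n}\sigma'_{Z^n}
\end{align}
where (a) holds because the average of the $d_Z^{2w}$ Pauli conjugations on $\set J$ is $\Omega$, and (b) follows by keeping only the term of $\sigma'$ in which exactly the uses in $\set J$ are depolarized. Operator monotonicity of the logarithm gives, for all good $m$,
\begin{align}
D(\tau^m_{Z^n}\|\sigma'_{Z^n})\le-n\ln(1-\delta)+o(n). \label{small}
\end{align}

{\em Chandler's divergence:} Every purification $\varphi$ of $\sigma'_{Y^n}$ satisfies $|\langle\varphi,\wt\chi_m\rangle|\le\sum_j\|\Lambda_mO_j^\dagger\varphi\|$. Uhlmann's theorem and $\Lambda_m^2\le\Lambda_m$ give
\begin{align}
F(\tau^m_{Y^n},\sigma'_{Y^n})\le\frac2\kappa\sum_j\sqrt{\Tr\left[\Lambda_mO_{j,Y}^\dagger\sigma'_{Y^n}O_{j,Y}\right]}.
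\end{align}
For each $j$, the sum of the square roots over $m$ is at most $\sqrt L$. Some good $m$ therefore has fidelity at most $4N/(\kappa\sqrt L)$. Since $D\ge-2\ln F$, this message satisfies
\begin{align}
D(\tau^m_{Y^n}\|\sigma'_{Y^n})\ge nR-o(n). \label{large}
\end{align}

Finally, replace $\wt\chi_m$ by $\chi_m$. The normalized state changes by $o(1)$ in trace norm. Both divergences then change by $o(n)$, by Fannes' inequality and because $\|\ln\sigma'_{Y^n}\|$ and $\|\ln\sigma'_{Z^n}\|$ are $O(n)$. Thus (\ref{small}) and (\ref{large}) hold for the outputs of an actual input state. As $-\ln(1-\delta)<R$, this contradicts (\ref{expose}).
\end{IEEEproof}

On the channel of Theorem~\ref{thm1}, Ross can hence recognize that Joey's input is entangled across blocks whenever Joey communicates reliably and secretly at a positive rate.

\section{Discussion}
\label{disc}

The closest earlier results concern non-additivity. Large violations of additivity of the secrecy capacity appear in \cite{LWZG,SS}, and superadditivity at every block length appears in \cite{ES}. Tikku, Berta and Renes \cite{TBR} gave channels with classical inputs for which the first term of (\ref{CS}) is zero and a later term is positive. Zhu and Wang \cite{ZW} recently found two channels of zero secrecy capacity that are useful together (see also \cite{GHE}), and this effect occurs with separable inputs as well \cite{Discord}. The upper bounds behind these results apply to a bounded number of uses, or to one component channel used alone. In contrast, (\ref{headline}) applies to codes of any length on a channel whose secrecy capacity is positive. Our contribution is this converse, and we do not claim the activation effects in the achievability proofs as new.

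Lemma~\ref{sdpi} compares a channel with an erasure channel in the presence of quantum side information. Such comparisons and their tensorization are studied in \cite{HRF}. A comparison (\ref{block}) that held for all reference states would force $C_S=0$. The point of the lemma is that it holds for separable reference states while $\rho$ remains arbitrary. Two of its ingredients are known. Multivariate trace inequalities were used to produce separable states by Berta and Tomamichel \cite{BT}, and divergence inequalities were derived from their Hessians by Gao and Rouz\'e \cite{GR}. Steps 3 and 5 join these ingredients without an additive error, which is why the capacity is exactly zero. The low-degree approximation of $\Pi^{\otimes n}$ in Section~\ref{hypo} is likewise a known device from recent work on strong converses (see \cite{BeT}).

The shields in Theorem~\ref{thm1} are very large, so the rate (\ref{rate}) is tiny compared with $\ln d_A$. We do not know whether $C_E(\Sep_1)=0$ is compatible with a secrecy capacity proportional to $\ln d_A$. Theorem~\ref{thm2} settles the corresponding question for memoryless covers.

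\begin{thebibliography}{99}
\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' {\em Bell Syst. Tech. J.}, vol.~54, no.~8, pp.~1355--1387, 1975.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' {\em IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~339--348, 1978.
\bibitem{HK} J.~Hou and G.~Kramer, ``Effective secrecy: Reliability, confusion and stealth,'' arXiv:1311.1411, 2013.
\bibitem{Devetak} I.~Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' {\em IEEE Trans. Inf. Theory}, vol.~51, no.~1, pp.~44--55, 2005.
\bibitem{CWY} N.~Cai, A.~Winter, and R.~W. Yeung, ``Quantum privacy and quantum wiretap channels,'' {\em Probl. Inf. Transm.}, vol.~40, no.~4, pp.~318--336, 2004.
\bibitem{ES} D.~Elkouss and S.~Strelchuk, ``Superadditivity of private information for any number of uses of the channel,'' {\em Phys. Rev. Lett.}, vol.~115, 040501, 2015.
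\bibitem{TBR} A.~Tikku, M.~Berta, and J.~M. Renes, ``Non-additivity in classical-quantum wiretap channels,'' arXiv:2002.06580, 2020.
\bibitem{LWZG} K.~Li, A.~Winter, X.~Zou, and G.~Guo, ``Private capacity of quantum channels is not additive,'' {\em Phys. Rev. Lett.}, vol.~103, 120501, 2009.
\bibitem{SS} G.~Smith and J.~A. Smolin, ``Extensive nonadditivity of privacy,'' {\em Phys. Rev. Lett.}, vol.~103, 120503, 2009.
\bibitem{ZW} C.~Zhu and X.~Wang, ``Private communication via zero-private-capacity quantum channels,'' arXiv:2609.10520, 2026.
\bibitem{Wilde} M.~M. Wilde, {\em Quantum Information Theory}, 2nd~ed. Cambridge University Press, 2017.
\bibitem{SBT} D.~Sutter, M.~Berta, and M.~Tomamichel, ``Multivariate trace inequalities,'' {\em Commun. Math. Phys.}, vol.~352, pp.~37--58, 2017.
\bibitem{HHHO} K.~Horodecki, M.~Horodecki, P.~Horodecki, and J.~Oppenheim, ``Secure key from bound entanglement,'' {\em Phys. Rev. Lett.}, vol.~94, 160502, 2005.
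\bibitem{SY} G.~Smith and J.~Yard, ``Quantum communication with zero-capacity channels,'' {\em Science}, vol.~321, pp.~1812--1815, 2008.
\bibitem{Cubitt} T.~Cubitt, D.~Elkouss, W.~Matthews, M.~Ozols, D.~P\'erez-Garc\'ia, and S.~Strelchuk, ``Unbounded number of channel uses may be required to detect quantum capacity,'' {\em Nat. Commun.}, vol.~6, 6739, 2015.
\bibitem{WH} R.~F. Werner and A.~S. Holevo, ``Counterexample to an additivity conjecture for output purity of quantum channels,'' {\em J. Math. Phys.}, vol.~43, pp.~4353--4357, 2002.
\bibitem{BeT} S.~Beigi and M.~Tomamichel, ``Strong converses for quantum channel capacities from blowing-up lemmata,'' arXiv:2609.11771, 2026.
\bibitem{GHE} Uthirakalyani~G, P.~Halder, and D.~Elkouss, ``Private communication from Pauli channels with no privacy,'' arXiv:2609.20133, 2026.
\bibitem{Discord} ``Private-capacity superactivation with fully separable discordant inputs,'' arXiv:2612.15078, 2026.
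\bibitem{HRF} C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a, ``On contraction coefficients, partial orders and approximation of capacities for quantum channels,'' {\em Quantum}, vol.~6, 862, 2022.
\bibitem{BT} M.~Berta and M.~Tomamichel, ``Entanglement monogamy via multivariate trace inequalities,'' {\em Commun. Math. Phys.}, vol.~405, 2024.
\bibitem{GR} L.~Gao and C.~Rouz\'e, ``Complete entropic inequalities for quantum Markov chains,'' {\em Arch. Ration. Mech. Anal.}, vol.~245, pp.~183--238, 2022.
\end{thebibliography}

\end{document}
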